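# Inference for Group Interaction Experiments beyond Uniform Partitions and Partial Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Samii and Wang (2026) prove asymptotic normality in group interaction experiments when the groups are drawn uniformly, do not affect one another, have bounded size, and use $o(\sqrt n)$ of the $n$ available units. We relax all four conditions together. Our designs are those in which the chance that a group receives the next unit depends only on that group's own history. They include composition quotas, matched blocks followed by random grouping, and sequential recruitment. In all of them, nondegenerate effect estimators are asymptotically normal if each group's total influence is small, even when groups affect one another through a social network or an aggregate such as a price. When interference stays within groups, we prove Berry–Esseen bounds of optimal order with absolute constants, and we find the sharp factor by which the cluster-robust variance can be too small.

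**Keywords:** *Interference, Group Formation, Design-Based Inference, Cluster-Robust Inference, Stein's Method*

## 1 Introduction

In a group interaction experiment, the researcher places people in groups and treats each group as a whole. A participant's outcome may then depend on the treatment and on who else is in the room. Fu, Samii and Wang (2026), henceforth FSW, study such experiments without modelling this dependence. Their main results say that the usual estimators are asymptotically normal and that the cluster-robust variance estimator is consistent. The proof couples the realized groups with independent ones. It requires a uniformly drawn sample of size $N$ with $N^2/n\to0$, fixed group sizes, and no interference between groups.

Many experiments fall outside these conditions, including the two that FSW reanalyze. Mendelberg et al. (2014) fix the numbers of women and men in each group, which fits a uniform partition only if one disregards which men join a group. Iacovone et al. (2022) assign treatments within matched triplets. Groups are also rarely sealed: participants have friends in other groups, and firms sell in the same market.

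Other results cover parts of this problem. Li et al. (2019) allow quotas, with outcomes that depend on groupmates only through their attributes, and Basse et al. (2024) construct randomization tests. The bounds of Bolthausen (1984) and Tian, Yang and Ding (2025) apply to statistics that are additive over units. Loh (1996) treats Latin hypercubes, which are special quota designs, in fixed dimension. Dodos and Tyros (2022) treat higher-order permutation statistics, counting the nonlinear part as error. Mirakhmedov et al. (2014) treat functions of urn counts. Limit theorems under network or market interference rest on local dependence or independent assignment (Aronow and Samii, 2017; Munro et al., 2025; Park and Wager, 2026). In our setting every pair of groups may be dependent.

This paper extends the theorem of FSW in two main directions. First, we replace uniform partitions with *autonomous* designs, in which each group recruits at a rate set by its own history. Second, we allow interference across groups that is strong enough to change the variance at first order. Neither extension restricts the sampling fraction or requires bounded group sizes.

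When interference stays within groups, we obtain more. For every autonomous design with $G$ groups, the normal approximation has the optimal rate $G^{-1/2}$. The true variance is at most twice the target of the cluster-robust estimator. Under quotas the factor improves to $1/(1-p)$, where $p\le1/2$ is the largest share of a stratum given to one group.

The proofs borrow several ideas. Our variance inequality is modelled on Efron and Stein (1981), and deriving normality from higher differences follows Chatterjee (2008, 2009). The optimal rate uses an identity of the type studied by Chen and Röllin (2010), a smoothing recursion as in Götze (1991), and martingale inequalities of Carleson–Fefferman type (Garsia, 1973). What we add is a way to use these tools without independence, by splitting each assignment into choices between two groups.

Section 2 describes the designs and outcomes, and Section 3 the estimators. Section 4 states the results and outlines the argument. Section 5 concludes. The proofs are in the Appendix.

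## 2 Inferential settings

Potential outcomes are fixed, and all randomness comes from the design. We write $[G]=\{1,\dots,G\}$ and $d_K(W)=\sup_x|P(W\le x)-\Phi(x)|$. The letter $C$ denotes an absolute constant whose value may change between appearances.

### 2.1 Experimental designs

A design processes items $t=1,\dots,T$ in order and gives each a label $L_t\in\{0,1,\dots,G\}$, where $0$ means that the item is left out. Items are usually units, but they may also be pre-existing clusters or auxiliary tickets. For $g\in[G]$, the set $A_g=\{t:L_t=g\}$ determines the members of group $g$ and their number $M_g$. Each group label carries a fixed treatment. Let $g(i)$ be the group of unit $i$, with $g(i)=0$ if it is left out, and put $A_0=\emptyset$.

**Definition 1.** A design is *autonomous* if, for every $t$ and every $g\in[G]$,
$$\pi_{tg}:=P(L_t=g\mid L_1,\dots,L_{t-1})$$
is a function of $A_g\cap[t-1]$. The function may vary with $t$ and $g$. We put $\pi_{t0}=1-\sum_{g\ge1}\pi_{tg}$.

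### 2.2 Potential outcomes

Theorem 1 places a general condition on outcomes. We verify it in three cases.

**Outcome Case W: Within-group interference.** $Y_i$ is an arbitrary function of $g(i)$ and $A_{g(i)}$. This contains both outcome cases of FSW.

**Outcome Case N: Network interference.** Each unit has a set of contacts $\mathcal R_i\ni i$ with $|\mathcal R_i|\le k$, and no unit lies in more than $k$ such sets. The outcome $Y_i$ is an arbitrary function of $(g(j),A_{g(j)})_{j\in\mathcal R_i}$. It may thus depend on the treatment and the full membership of every group that contains a contact. We write $\mathcal E_i\subseteq[G]$ for the set of these groups.

**Outcome Case A: Aggregate interference.** $Y_i=y_i(g(i),A_{g(i)},\bar x)$, where $\bar x=G^{-1}\sum_gx_g(A_g)$ and $|x_g|\le1$. The functions $y_i$ and their first four derivatives in $\bar x$ are uniformly bounded on $[-1,1]$.

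### 2.3 Illustrations

*Quota designs.* The items are divided into any number of strata, of sizes $n_\ell$. Independently across strata, a labelling is drawn uniformly among those that give $m_{g\ell}$ items of stratum $\ell$ to group $g$. Then $\pi_{tg}$ is the group's unfilled quota divided by the number of items remaining in the stratum, so the design is autonomous. We write
$$p=\max_{g\ge1,\,\ell}\frac{m_{g\ell}}{n_\ell},\qquad r=\max_\ell\sum_{g\ge1}\frac{m_{g\ell}}{n_\ell}.$$
The random-group design of FSW has one stratum and $r=N/n$. Their fixed-group design has one stratum whose items are clusters, with all quotas equal to one.

*Matched blocks followed by random grouping.* Suppose that arms are randomized within blocks and each arm is then partitioned uniformly into groups. Make one ticket for each place that a block has in an arm. Partition each arm's tickets uniformly among its groups, and then fill each block's tickets at random with its units. This reproduces the design. It is autonomous, because a group's second-stage quotas are the tickets it already holds.

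*Sequential recruitment.* Each unit in turn is offered to a uniformly chosen group. The group accepts with a probability that depends in any way on the applicant and on its current members, and rejected units leave. This allows homophily, capacity limits and random group sizes.

## 3 Estimands and estimators

### 3.1 Estimands

Divide the group labels into cells $c$, such as arms or arm-by-size classes, and give each cell a signed weight $\phi_c$. Let $\hat N_c=\sum_{g\in c}M_g$ and $N_c=E\hat N_c>0$. The estimand is
$$\tau=\sum_c\phi_c\mu_c,\qquad \mu_c=\frac1{N_c}E\sum_{i:\,g(i)\in c}Y_i .$$
In the settings of FSW, this is their ATE, TOT or weighted PAME. In general it contrasts outcomes averaged over the exposures that the design generates. The cell means refer to a common population when the units' inclusion probabilities are proportional across cells.

### 3.2 Estimators

Let $\hat\mu_c$ and $\bar Y_g$ be the observed mean outcomes in cell $c$ and group $g$. The estimator and its cluster-robust (CR2) variance estimator are
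$$\hat\tau=\sum_c\phi_c\hat\mu_c,\qquad \hat V^{CR}=\sum_c\phi_c^2\sum_{g\in c}\frac{M_g^2(\bar Y_g-\hat\mu_c)^2}{\hat N_c(\hat N_c-M_g)}.$$
Undefined ratios are set to zero. For a unit in cell $c$, put $e_i=\phi_c(Y_i-\mu_c)/N_c$, and put $e_i=0$ for units left out. Define
$$X_g=\sum_{i:\,g(i)=g}e_i,\qquad S=\sum_gX_g,\qquad\sigma^2=\operatorname{Var}S,$$
and assume $\sigma>0$. Then $ES=0$, and $\hat\tau-\tau=S$ exactly when group sizes are nonrandom.

A sequence of experiments with $G\to\infty$ is *regular* if the outcomes, the weights and the number of cells are bounded, and $M_g\le\bar M$ with $\bar M/\min_cN_c=O(1/G)$. The bound $\bar M$ may grow at any rate.

### 3.3 Influence

A *deletion family* for a random variable $X$ is a collection $(X^{-K})_{K\subseteq[G]}$ in which $X^{-\emptyset}=X$ and $X^{-K}$ is a function of $(A_g)_{g\notin K}$. One may think of $X^{-K}$ as the value of $X$ had the groups in $K$ never met, but any such collection is allowed. Put
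$$D_JX=\sum_{K\subseteq J}(-1)^{|K|}X^{-K}.$$
The family has *influence at most $b$* if, for every realization and every $g$,
$$\sum_{J\ni g,\ |J|\le4}|D_JX|\le b. \tag{1}$$
Let $\mathcal J$ be the collection of subsets of $[G]$ of size one or two. Given such a family for $S$, define
$$s^2=\sum_{J\in\mathcal J}\operatorname{Var}(D_JS),\qquad V=\sum_{J\in\mathcal J}E(D_JS)^2 ,$$
so that $s^2\le V\le Gb^2$. Along a regular sequence, $b$ is small in all three outcome cases.

In Case W we always take $S^{-K}=\sum_{g\notin K}X_g$. Then $b=\max_g\|X_g\|_\infty=O(1/G)$, $s^2=\sum_g\operatorname{Var}X_g$ and $V=\sum_gEX_g^2$.

In Case N, recompute $S$ with the members of the groups in $K$ left out, setting $Y_i=0$ at arguments that the design cannot produce. Then $D_Je_i=0$ unless $J\subseteq\mathcal E_i$. At most $k\bar M$ units have $g\in\mathcal E_i$, and each adds at most $k^3$ terms of size $O(1/(G\bar M))$ to (1). Hence $b=O(k^4/G)$.

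In Case A, drop the groups in $K$ from the sums defining $S$ and $\bar x$. The mean value theorem gives $D_JX_h=O(G^{-1-|J\setminus\{h\}|})$ for $|J|\le4$. Hence $D_JS=O(G^{-|J|})$ and $b=O(1/G)$.

## 4 Theory

Throughout this section the design is autonomous.

**Theorem 1 (Asymptotic normality).** *If $S$ has a deletion family with influence at most $b$, then $\sigma^2\le3s^2$ and*
$$d_K(S/\sigma)\le C\left(\frac{bs}{\sigma^2}\right)^{1/5}.$$
*In particular, along any regular sequence with $\liminf G\sigma^2>0$,*
$$\frac{\hat\tau-\tau}{\sigma}\rightsquigarrow\mathcal N(0,1)$$
*in Outcome Cases W, N (with $k$ bounded) and A.*

A bound on first differences alone would not suffice. If treated outcomes equal $|\bar x|$ and control outcomes vanish, with $\bar x$ centered and asymptotically normal, then the limit is half-normal.

**Theorem 2 (Optimal rate within groups).** *In Outcome Case W, let $f_g=X_g-EX_g$. If $\epsilon>0$ satisfies $\sum_gE[f_g^2\mathbf 1\{|f_g|>\epsilon\sigma\}]\le\epsilon^3\sigma^2$, then*
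$$d_K(S/\sigma)\le C\epsilon\,s^2/\sigma^2 .$$
*In particular, $d_K(S/\sigma)\le Cbs^2/\sigma^3$. If $s/\sigma$ is bounded, Lindeberg's condition implies asymptotic normality.*

For regular sequences with $\liminf G\sigma^2>0$, the bound is $O(G^{-1/2})$. This order cannot be improved. With equal arms, equal sizes and group means in $\{0,1\}$, the difference in means multiplied by $G/2$ is an integer with variance $O(G)$. It therefore has an atom of order at least $G^{-1/2}$.

**Theorem 3 (Variance comparison).** *In Outcome Case W, $\sigma^2\le2s^2$. In a quota design,*
$$(1-r)s^2\le\sigma^2\le\kappa s^2,\qquad\kappa=\frac1{1-\min(p,1/2)}. \tag{2}$$
*The bounds (2) also hold in any autonomous design with $\pi_{tg}\le p$ for $g\ge1$ and $\sum_{g\ge1}\pi_{tg}\le r$.*

For other designs we put $\kappa=2$. The upper bound extends the variance bound of Owen (1997) for Latin hypercubes. The lower bound shows that $s/\sigma$ is automatically bounded when the sampling fractions stay away from one.

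In Case N we use a variance estimator that clusters on exposure. With $\hat e_i=\phi_c(Y_i-\hat\mu_c)/N_c$, let
$$\hat V^{net}=\sum_{J\in\mathcal J}\Big(\sum_{i:\,J\subseteq\mathcal E_i}\hat e_i\Big)^2 .$$
Write $z=\Phi^{-1}(1-\alpha/2)$ and $\rho=\sigma/\sqrt V$.

**Theorem 4 (Confidence intervals).**

*(a) In Case W, suppose that $\sum_c\sum_{g\in c}E(M_g/N_c)^2\to0$ and that $V^{-1}\sum_gE[X_g^2\mathbf 1\{X_g^2>\eta V\}]\to0$ for every $\eta>0$. Then $\hat V^{CR}/V\to1$ in probability. If $\rho\to\rho_0$, then $(\hat\tau-\tau)/\sqrt{\hat V^{CR}}\rightsquigarrow\mathcal N(0,\rho_0^2)$. Whether or not $\rho$ converges, the interval*
$$\hat\tau\pm z\sqrt{\kappa\hat V^{CR}} \tag{3}$$
*has asymptotic coverage at least $1-\alpha$.*

*(b) In Case W, suppose that each cell $c$ consists of $G_c\ge2$ groups of one nonrandom size. Put $\epsilon=\max\{b/\sqrt V,\ \max_cG_c^{-1/2}\}$. Then*
$$\sup_x\Big|P\Big(\hat\tau-\tau\le x\sqrt{\hat V^{CR}}\Big)-\Phi(x/\rho)\Big|\le C\epsilon/\rho^3 .$$
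*For every value of $\rho$, the interval (3) has coverage at least $1-\alpha-C_\alpha\epsilon$, where $C_\alpha$ depends only on $\alpha$.*

*(c) In Case N, consider a regular sequence with bounded $k$, nonrandom sizes, no unit left out, and $\liminf G\sigma^2>0$. Then $\hat\tau\pm z\sqrt{3\hat V^{net}}$ has asymptotic coverage at least $1-\alpha$.*

The factor $\kappa$ in (3) is needed. Take strata of even size $m$, each with half its outcomes equal to $1$ and half equal to $-1$. Let each stratum supply its own $m$ singleton groups, half of them treated. Outcomes within a stratum have correlation $-1/(m-1)$, so $\sigma^2=Vm/(m-1)=\kappa V$. For pairs, the unadjusted 95% interval has limiting coverage of about 83%. This failure is familiar from paired experiments (Imai, 2008). Theorem 3 shows that no autonomous design, group size or within-group interference can make it worse.

**Corollary 1 (The designs of FSW).** *Consider Case W with bounded outcomes and weights, boundedly many cells that each hold a nonvanishing share of the groups, $G\to\infty$, and $\liminf G\operatorname{Var}\hat\tau>0$. Let the groups be either uniformly formed, with arbitrary sizes and arm-by-size cells, or fixed, with bounded sizes and arms as cells. Then, for any sampling fraction, $(\hat\tau-\tau)/\sqrt{\operatorname{Var}\hat\tau}\rightsquigarrow\mathcal N(0,1)$, and the unadjusted cluster-robust interval has asymptotic coverage at least $1-\alpha$. If $N/n\to0$, then $\hat V^{CR}/\operatorname{Var}\hat\tau\to1$ in probability.*

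### 4.1 Sketch of the argument

*Step 1: locality.* We reveal the labels one at a time. Autonomy implies that sending an item to group $g$ instead of group $h$ leaves the conditional law of all other groups unchanged. This gives a variance inequality in terms of first and second differences.

*Step 2: interference across groups.* We apply that inequality first to the differences of $S$ and then to the total conditional variance of its martingale. This is why (1) involves four orders of differences. The martingale central limit theorem then applies.

*Step 3: the optimal rate.* In Case W we write $S$ as a sum of terms $W_{gh}$, each of which has mean zero given the groups other than $g$ and $h$. This yields an exact Stein identity. Its coefficients are bilinear forms in the matrix $(W_{gh})$, and Step 1 controls them through their row and column sums.

## 5 Conclusion

Normal approximation in group interaction experiments does not require groups that are nearly independent or isolated from one another. Autonomous recruitment and small influence are enough. The standard error does depend on these features. Cluster-robust intervals remain valid under coarse quotas, may need widening by up to $\sqrt2$ under fine ones, and can fail under spillovers.

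Several questions remain. We do not claim that the exponent $1/5$ in Theorem 1 is optimal. We give no variance estimator for Case A, where $\hat V^{CR}$ can vanish although $\sigma>0$, as happens when treated outcomes equal $\bar x$ and control outcomes equal zero. Rerandomized designs are generally not autonomous and are not covered.

## Appendix

### A.1 Locality and a variance inequality

The probability space is finite, and we discard outcomes of probability zero. Let $E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ condition on $L_1,\dots,L_t$. Write
$$\Delta_tX=E_tX-E_{t-1}X,\qquad\langle X,Y\rangle=\sum_tE_{t-1}[\Delta_tX\,\Delta_tY],\qquad\langle X\rangle=\langle X,X\rangle .$$
A quantity indexed by $t$ is *predictable* if it depends only on $L_1,\dots,L_{t-1}$. When $\pi_{tu}>0$, let $X_t[u]$ be the value that $E_tX$ takes if $L_t=u$. Then
$$E_{t-1}(\Delta_tX)^2=\sum_{0\le u<v\le G}\pi_{tu}\pi_{tv}(X_t[u]-X_t[v])^2. \tag{4}$$
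Call $X$ *$J$-local* if it is a function of $(A_g)_{g\in J}$, where $J\subseteq[G]$.

**Lemma 1.** *If $X$ is $J$-local, then $E_tX$ is a function of $(A_g\cap[t])_{g\in J}$. Hence $\langle X\rangle$ is $J$-local, and $X_t[u]=X_t[v]$ for $u,v\notin J$.*

*Proof.* Use backward induction from $t=T$. Suppose that $E_tX$ has the stated form. Given the past, it takes one value for each $L_t=g\in J$ and a single further value for $L_t\notin J$. These values depend only on $(A_g\cap[t-1])_{g\in J}$. By autonomy, so do their probabilities. ∎

Let $I_{tg}=\mathbf 1\{L_t=g\}$. By Lemma 1, a $\{g\}$-local variable $a$ satisfies
$$\Delta_ta=(I_{tg}-\pi_{tg})\,\partial_ta,\qquad\operatorname{Var}a=E\sum_t\pi_{tg}(1-\pi_{tg})(\partial_ta)^2, \tag{5}$$
where $\partial_ta=a_t[g]-a_t[u]$, for any available $u\ne g$, is a function of $A_g\cap[t-1]$. We set $\partial_ta=0$ if $\pi_{tg}\in\{0,1\}$.

**Lemma 2.** *(i) For any deletion family and any $t$,*
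$$\operatorname{Var}_tX\le3\sum_{J\in\mathcal J}\operatorname{Var}_t(D_JX).$$
*(ii) If each $a_g$ is $\{g\}$-local and each $y_{tg}$ is predictable, then*
$$E_{t-1}\Big(\sum_gy_{tg}\Delta_ta_g\Big)^2\le2\sum_gy_{tg}^2E_{t-1}(\Delta_ta_g)^2 .$$
*In particular, $\operatorname{Var}\sum_ga_g\le2\sum_g\operatorname{Var}a_g$.*

*Proof.* Fix a step and labels $u<v$, and let $\nabla$ denote the corresponding difference in (4). Put $K=\{u,v\}\setminus\{0\}$. Lemma 1 gives $\nabla X^{-K}=0$. Also, $X-X^{-K}$ equals $D_{\{v\}}X$ if $u=0$, and $D_{\{u\}}X+D_{\{v\}}X-D_{\{u,v\}}X$ otherwise. Hence $(\nabla X)^2\le3\sum_{J\in\mathcal J}(\nabla D_JX)^2$. Insert this in (4), sum over the steps after $t$, and apply $E_t$. For (ii), use (4) and the fact that $\nabla a_g\ne0$ for at most two values of $g$. ∎

### A.2 Proof of Theorem 1

Lemma 2(i) gives $\sigma^2\le3s^2$. Rescale so that $b=1$, and let $\Psi=(D_JS)_{J\in\mathcal J}$.

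*The conditional covariance of $\Psi$.* Give $D_{J'}S$ the deletion family
$$(D_{J'}S)^{-K}=\sum_{K'\subseteq J'}(-1)^{|K'|}S^{-(K\cup K')}.$$
Deletions commute and are idempotent, so $D_JD_{J'}S=D_{J\cup J'}S=:H_{JJ'}$. For fixed $J\in\mathcal J$, each set arises as $J\cup J'$ for at most four choices of $J'$. By (1), the symmetric matrix $H$ has absolute row sums at most $4$, and hence operator norm at most $4$. For any fixed vector $y$, Lemma 2(i) now gives
$$\operatorname{Var}_t(y^\top\Psi)\le3E_t|Hy|^2\le48|y|^2 .$$

Let $\Sigma_t=E_{t-1}[\Delta_t\Psi\,\Delta_t\Psi^\top]$ and $\Gamma=\sum_t\Sigma_t$. The matrices $\Sigma_t$ are predictable and positive semidefinite, and $E_{t-1}\sum_{t'\ge t}\Sigma_{t'}=\operatorname{Cov}_{t-1}\Psi\preceq48I$. Therefore
$$E\operatorname{tr}\Gamma^2\le2\sum_tE\operatorname{tr}\Big(\Sigma_t\sum_{t'\ge t}\Sigma_{t'}\Big)\le96\,E\operatorname{tr}\Gamma=96s^2. \tag{6}$$

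*The variance of $Q=\langle S\rangle$.* By Lemma 1, $Q^{-K}=\langle S^{-K}\rangle$ is a deletion family. Put $P_J=\langle S,D_JS\rangle$, and abbreviate $\{g\}$ and $\{g,h\}$ to $g$ and $gh$. Bilinearity gives
$$D_gQ=2P_g-\Gamma_{g,g},\qquad D_{gh}Q=2P_{gh}+2\Gamma_{g,h}-2\Gamma_{g,gh}-2\Gamma_{h,gh}+\Gamma_{gh,gh}.$$
No entry of $\Gamma$ occurs for two different sets $J$. Hence $\sum_{J\in\mathcal J}(D_JQ)^2\le C(|P|^2+\operatorname{tr}\Gamma^2)$.

The bracket matrix of $(S,\Psi)$ is positive semidefinite, so $|P|^2\le Q\|\Gamma\|_{op}\le Q(\operatorname{tr}\Gamma^2)^{1/2}$. Lemma 2(i), Cauchy–Schwarz and (6) yield
$$\operatorname{Var}Q\le C\big\{s(EQ^2)^{1/2}+s^2\big\}.$$
Since $(EQ^2)^{1/2}\le\sigma^2+(\operatorname{Var}Q)^{1/2}$, it follows that $\operatorname{Var}Q\le C(s\sigma^2+s^2)$.

*The normal approximation.* The theorem of Heyde and Brown (1970), in its fourth-moment form, states that
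$$d_K(S/\sigma)\le C\Big\{\sigma^{-4}\Big(\sum_tE(\Delta_tS)^4+\operatorname{Var}\langle S\rangle\Big)\Big\}^{1/5}.$$
For $|K|\le2$, (1) gives $|S-S^{-K}|\le2$. The proof of Lemma 2 then shows that $|\Delta_tS|\le4$, so the fourth moments sum to at most $16\sigma^2$. Put $\theta=s/\sigma^2$, and note that $\sigma^{-2}\le3\theta^2$. The expression in braces is at most $C(\theta+\theta^2)$. This proves the bound for $\theta\le1$, and for $\theta>1$ it is trivial.

*Regular sequences.* Section 3.3 gives $bs=O(G^{-3/2})$, so $d_K(S/\sigma)\to0$. With $S_c=\sum_{g\in c}X_g$ and $R_c=\hat N_c/N_c$, we have
$$\hat\tau-\tau-S=\sum_cS_c(1-R_c)/R_c \tag{7}$$
whenever all $R_c>0$. Both $S_c$ and $R_c-1$ are centered, and by Lemma 2 their variances are $O(1/G)$. So (7) is $O_P(1/G)=o_P(\sigma)$. ∎

### A.3 Proof of Theorem 2

The first lemma is classical. We include its short proof.

**Lemma 3.** *Let $|a|\le1$, let $q_t=E_{t-1}(\Delta_ta)^2$, and let $y_t\ge0$ be predictable. Then*
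$$\text{(i)}\ \ E\sum_ty_tq_t\le E\max_ty_t,\qquad\text{(ii)}\ \ E\Big(\sum_ty_t\sqrt{q_t}\Big)^2\le4E\sum_ty_t^2 .$$

*Proof.* For (i), replace $y_t$ by its running maximum, sum by parts, and use $E_{t-1}\sum_{t'\ge t}q_{t'}=\operatorname{Var}_{t-1}a\le1$. For (ii), let $B_t=\sum_{t'\le t}y_{t'}\sqrt{q_{t'}}$, which is predictable and nondecreasing. By Cauchy–Schwarz and (i),
$$EB_T^2\le2E\sum_tB_ty_t\sqrt{q_t}\le2(EB_T^2)^{1/2}\Big(E\sum_ty_t^2\Big)^{1/2}.\qquad∎$$

**Lemma 4.** *Let each $a_g$ be $\{g\}$-local with $|a_g|\le1$, and let $U_g$ be any centered random variables. Then*
$$E\Big[\sum_g\big(a_gU_g-\langle a_g,U_g\rangle\big)\Big]^2\le18\,E\sum_t\Big(\sum_g|\Delta_tU_g|\Big)^2 .$$

*Proof.* Write the right side as $18\Lambda$, and note that $\sum_gEU_g^2\le\Lambda$. Telescoping the products $(E_ta_g)(E_tU_g)$ expresses the sum on the left as the sum of two martingales. The first has increments $\sum_g(E_{t-1}U_g)\Delta_ta_g$. By Lemma 2(ii), Lemma 3(i) and Doob's inequality, its second moment is at most $8\Lambda$. The second has increments $Z_t-E_{t-1}Z_t$, where $Z_t=\sum_g(E_ta_g)\Delta_tU_g$. Its second moment is at most $\Lambda$. ∎

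**An exact Stein identity.** We have $S=\sum_gf_g$. Put $f_0=0$ and $d_{tg}=\partial_tf_g$. For $g\in[G]$ and $h\in\{0,\dots,G\}\setminus\{g\}$, define
$$W_{gh}=\sum_td_{tg}(\pi_{th}I_{tg}-\pi_{tg}I_{th}).$$
The summands are martingale differences, and (5) gives $\sum_hW_{gh}=f_g$. For any $X$,
$$\langle W_{gh},X\rangle=\sum_td_{tg}\pi_{tg}\pi_{th}(X_t[g]-X_t[h]). \tag{8}$$
By Lemma 1, $W_{gh}$ is therefore orthogonal to every function of $S-f_g-f_h$. For an entire function $F$, Taylor's formula gives
$$E[SF(S)]=\sum_{g,h}E\big[W_{gh}\{F(S)-F(S-f_g-f_h)\}\big]=\sum_{k\ge1}\frac{(-1)^{k+1}}{k!}E[\Theta_kF^{(k)}(S)], \tag{9}$$
where $\Theta_k=\sum_{g,h}W_{gh}(f_g+f_h)^k$. Taking $F(w)=w$ shows that $E\Theta_1=\sigma^2$.

**Lemma 5.** *If $|f_g|\le\epsilon$ for all $g$, then $\operatorname{Var}\Theta_1\le C\epsilon^2s^2$ and, for $k\ge2$,*
$$E\big(|\Theta_k|-C2^k\epsilon^{k-1}s^2\big)_+\le C2^k\epsilon^ks .$$

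*Proof.* By homogeneity we may take $\epsilon=1$. In this proof $g$ and $h$ range over distinct elements of $[G]$, so $W_{gh}$ is $\{g,h\}$-local. The binomial theorem gives
$$\Theta_k=\sum_gf_g^{k+1}+\sum_{j=1}^k\binom kj\sum_{g,h}f_g^{k-j}W_{gh}f_h^j. \tag{10}$$
The first sum is bounded in absolute value by $\sum_gf_g^2$, which has mean $s^2$ and variance at most $2s^2$.

Fix $j$, and write $a_g=f_g^{k-j}$, $a'_h=f_h^j$ and $B=\sum_{g,h}a_gW_{gh}a'_h$. Then $\operatorname{Var}a_g\le Ef_g^2$ and $|a'_h|\le|f_h|$. Split $B$ as
$$B=\sum_{g,h}\beta_{gh}a'_h+\sum_{g,h}\psi_{gh},\qquad\beta_{gh}=\langle W_{gh},a_g\rangle,\qquad\psi_{gh}=(a_gW_{gh}-\beta_{gh})a'_h .$$

*The bracket terms.* By (8),
$$\sum_h|\beta_{gh}|\le H_g:=\sum_t\pi_{tg}(1-\pi_{tg})|d_{tg}\,\partial_ta_g| .$$
The variable $H_g$ is $\{g\}$-local. Cauchy–Schwarz gives $EH_g\le Ef_g^2$, and Lemma 3(ii) gives $EH_g^2\le4Ef_g^2$. So $\sum_gH_g$ has mean at most $s^2$ and variance at most $8s^2$.

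*Increments of $W$.* By definition, $\sum_h|\Delta_tW_{gh}|\le|\Delta_tf_g|$. Separating the cases $L_t=h$ and $L_t=g$ also gives
$$E_{t-1}\Big(\sum_g|\Delta_tW_{gh}|\Big)^2=\pi_{th}\Big(\sum_{g\ne h}\pi_{tg}|d_{tg}|\Big)^2+\pi_{th}^2\sum_{g\ne h}\pi_{tg}d_{tg}^2\le\pi_{th}\sum_{g\ne h}\pi_{tg}d_{tg}^2 .$$
Together with (5), these bounds imply
$$\sum_{g,t}E\Big(\sum_h|\Delta_tW_{gh}|\Big)^2\le s^2,\qquad\sum_{h,t}E\Big(\sum_g|\Delta_tW_{gh}|\Big)^2\le s^2. \tag{11}$$

*Entries of $\psi$.* By (11), $\sum_{g,h}E\psi_{gh}^2\le2\sum_{g,h}EW_{gh}^2+2\sum_gEH_g^2\le10s^2$.

*Column sums.* We have $\sum_g\psi_{gh}=a'_hZ_h$, where $Z_h=\sum_g(a_gW_{gh}-\beta_{gh})$. Lemma 4 and (11) give $\sum_hEZ_h^2\le18s^2$. By Cauchy–Schwarz, this also gives $|E\sum_{g,h}\psi_{gh}|\le\sqrt{18}\,s^2$.

*Row sums.* Put $K_g=\sum_h\langle W_{gh},a'_h\rangle$. Then
$$\Big|\sum_h\psi_{gh}\Big|\le\Big|\sum_hW_{gh}a'_h-K_g\Big|+|K_g|+H_g .$$
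By Lemma 4 and (11), the second moments of the first term sum over $g$ to at most $18s^2$. By (8) and Cauchy–Schwarz,
$$|K_g|\le\sum_ty_{tg}\{E_{t-1}(\Delta_tf_g)^2\}^{1/2},\qquad y_{tg}^2=\pi_{tg}\sum_{h\ne g}\pi_{th}(\partial_ta'_h)^2 .$$
Lemma 3(ii) and (5) then give $\sum_gEK_g^2\le4\sum_h\operatorname{Var}a'_h\le4s^2$.

*Conclusion.* Apply Lemma 2(i) to $\sum_{g,h}\psi_{gh}$, deleting every term that involves a group in $K$. Each first difference is a row sum plus a column sum, and each second difference is $\psi_{gh}+\psi_{hg}$. Hence $\operatorname{Var}\sum_{g,h}\psi_{gh}\le Cs^2$. Since $|B|\le\sum_gH_g+|\sum_{g,h}\psi_{gh}|$, we obtain $E(|B|-6s^2)_+\le Cs$. The claim for $k\ge2$ follows from (10). For $k=1$ we have $a_g=1$ and $\beta_{gh}=0$, so $\operatorname{Var}B\le Cs^2$, which gives the claim for $\Theta_1$. ∎

**Bounded summands.** Rescale so that $\sigma=1$. Lemma 2(ii) then gives $s^2\ge1/2$. Suppose that $|f_g|\le\epsilon$, and write $D=d_K(S)$. Let $Z$ be standard normal with density $\varphi$.

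Fix $x$ and $\delta\ge\epsilon$, and put $h(w)=\Phi((x-w)/\delta)$. Define
$$F(w)=\int_0^1\frac1\lambda\,\varphi\Big(\frac{x-uw}\lambda\Big)\,du,\qquad\lambda=\sqrt{1+\delta^2-u^2}.$$
Integrating $\partial_u\Phi((x-uw)/\lambda)$ over $[0,1]$ shows that $F'(w)-wF(w)=h(w)-Eh(Z)$. The function $F$ is entire and is bounded on the real line. It is therefore an average of the bounded Stein solutions for half-lines, and $|F|,|F'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3).

We claim that for $k\ge2$,
$$\|F^{(k)}\|_\infty\le\sqrt{k!}\,\delta^{1-k},\qquad E|F^{(k)}(S)|\le3\sqrt{k!}\,\delta^{1-k}(\delta+D). \tag{12}$$
Cramér's inequality for Hermite polynomials (Abramowitz and Stegun, 1964, 22.14.17) implies $|\varphi^{(k)}(y)|\le\sqrt{k!}\,e^{-y^2/4}$. Hence
$$|F^{(k)}(w)|\le\sqrt{k!}\int_0^1u^k\lambda^{-k-1}e^{-(x-uw)^2/(4\lambda^2)}\,du .$$
The first bound in (12) follows from $u\,du=-\lambda\,d\lambda$.

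For the second, note that a nonnegative function $\chi$ of total variation $\mathrm{TV}(\chi)$ satisfies $E\chi(S)\le(2\pi)^{-1/2}\int\chi+D\,\mathrm{TV}(\chi)$. At $w=S$, the exponential above therefore has mean at most $\sqrt2\lambda/u+2D$. The same substitution gives the second bound for $k\ge3$. For $k=2$, the identity $F''=F+wF'+h'$ gives $E|F''(S)|\le3+D/\delta$. This proves (12).

Combining (9), Lemma 5 and (12), and using $E\Theta_1=1$, we obtain
$$|Eh(S)-Eh(Z)|\le C\epsilon s+C\sum_{k\ge2}\frac{2^k}{\sqrt{k!}}\Big(\frac\epsilon\delta\Big)^{k-1}\{s^2(\delta+D)+\epsilon s\}\le C_1\epsilon s^2\Big(1+\frac D\delta\Big),$$
where $C_1\ge1$ is absolute.

To remove the smoothing, let $\zeta(y)=P(S\le y)-\Phi(y)$. The left side above equals $|E\zeta(x-\delta Z)|$. If $\zeta(y)$ is close to $D$, monotonicity gives $\zeta\ge\zeta(y)-1.6\delta$ on $[y,y+4\delta]$. Take $x=y+2\delta$ and use $P(|Z|\le2)\ge0.95$. If instead $\zeta(y)$ is close to $-D$, use $[y-4\delta,y]$. In both cases $\sup_x|E\zeta(x-\delta Z)|\ge0.9D-1.6\delta$. Thus
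$$D\le2\delta+2C_1\epsilon s^2(1+D/\delta).$$
Choosing $\delta=4C_1\epsilon s^2\ge\epsilon$ gives $D\le20C_1\epsilon s^2$.

**Truncation.** Keep $\sigma=1$, and let $\epsilon$ be as in the theorem. We may assume $\epsilon\le1/4$. Put $f'_g=f_g\mathbf 1\{|f_g|\le\epsilon\}$ and $S'=\sum_gf'_g$. The hypothesis gives $P(S\ne S')\le\epsilon$ and $|ES'|\le\epsilon^2$. By Lemma 2(ii), $\operatorname{Var}(S-S')\le2\epsilon^3$, so the standard deviation of $S'$ is within $\epsilon$ of one. The centered summands of $S'$ are bounded by $2\epsilon$, and their variances sum to at most $s^2$. Applying the bounded case to them gives $d_K(S)\le C\epsilon s^2+C\epsilon\le C\epsilon s^2$.

The two special cases follow by taking $\epsilon=2b/\sigma$ and by letting $\epsilon$ decrease to zero. ∎

### A.4 Proof of Theorem 3

The bound $\sigma^2\le2s^2$ is Lemma 2(ii). By (5),
$$\sigma^2=E\sum_t\Big\{\sum_g\pi_{tg}d_{tg}^2-\Big(\sum_g\pi_{tg}d_{tg}\Big)^2\Big\},$$
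and so
$$E\sum_{t,g}\pi_{t0}\pi_{tg}d_{tg}^2\le\sigma^2\le E\sum_{t,g}\pi_{tg}d_{tg}^2. \tag{13}$$
Comparing (13) with (5) proves the last statement of the theorem.

*Lower bound under quotas.* For an item $t$ in stratum $\ell$, let $m_{0\ell}$ be the number of items left out of that stratum. Then
$$P(L_t=0\mid A_g)=(1-I_{tg})\frac{m_{0\ell}}{n_\ell-m_{g\ell}}\ge(1-r)(1-I_{tg}).$$
The variable $\pi_{tg}d_{tg}^2$ is both predictable and $\{g\}$-local. Hence
$$E[\pi_{t0}\pi_{tg}d_{tg}^2]=E[I_{t0}\pi_{tg}d_{tg}^2]\ge(1-r)E[(1-\pi_{tg})\pi_{tg}d_{tg}^2].$$
The lower bound follows from (13).

*Upper bound under quotas.* We may assume $p\le1/2$. Reveal the strata one at a time. Given the earlier strata, the martingale increment of $f_g$ is a centered function of the items that $g$ receives from the current stratum. It therefore suffices to treat a single stratum, of size $n$ with quotas $m_g$.

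We use the harmonic decomposition on a slice of the cube (see Filmus, 2016). A function $u$ on $k$-sets is *harmonic* if its sum over the $k$-sets containing any given $(k-1)$-set is zero. Write $u[A]=\sum_{K\subseteq A}u(K)$, and let $(m)_k$ be the falling factorial. For $m\le n/2$, every function of an $m$-set $A$ has the form $\sum_{k=0}^mu_k[A]$ with $u_k$ harmonic of degree $k$. For uniform $A$, different degrees are orthogonal, and within degree $k$,
$$E\,u[A]u'[A]=\frac{(m)_k(n-m)_k}{(n)_{2k}}\,u\cdot u'.$$

Inclusion–exclusion and harmonicity give $u[A^c]=(-1)^ku[A]$. Therefore
$$E\big(u[A_h]\mid A_g\big)=(-1)^k\frac{(m_h)_k}{(n-m_g)_k}\,u[A_g].$$
Different degrees thus contribute separately to $\sigma^2$. Fix $k\ge1$. Let $y_g$ be the degree-$k$ coefficient vector of $f_g$, scaled so that $|y_g|^2$ is the variance of that component. Degree $k$ contributes
$$\sum_g|y_g|^2+(-1)^k\sum_{g\ne h}\theta_g\theta_h\,y_g\cdot y_h,\qquad\theta_g^2=\frac{(m_g)_k}{(n-m_g)_k}\le q_g^k,\qquad q_g=\frac{m_g}{n-m_g}.$$
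For odd $k$, this equals $\sum_g(1+\theta_g^2)|y_g|^2-|\sum_g\theta_gy_g|^2$, and $\theta_g^2\le p/(1-p)$. For even $k$, we have $\theta_g\le q_g$, so the contribution is at most $\sum_g|y_g|^2(1+q_g\sum_{h\ne g}q_h)$. Moreover,
$$q_g\sum_{h\ne g}q_h\le q_g\,\frac{1-m_g/n}{1-p}\le\frac p{1-p}.$$
In both cases the contribution is at most $\sum_g|y_g|^2/(1-p)$. Summing over $k$ completes the proof. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

For parts (a) and (b), rescale so that $V=1$. Put $w_g=M_g/N_c$ for $g\in c$, and now let $Q=\sum_gX_g^2$. With $S_c$ and $R_c$ as in (7),
$$\hat V^{CR}=\sum_c\sum_{g\in c}\frac{(X_g-w_gS_c/R_c)^2}{R_c(R_c-w_g)}. \tag{14}$$
Lemma 2(ii) gives $\sum_cES_c^2\le2$, and Theorem 3 gives $\rho^2\le\kappa\le2$.

*Part (a).* By Lemma 2(ii), $\sum_cE(R_c-1)^2\le2\sum_gEw_g^2\to0$. Hence the denominators in (14) tend to one uniformly in probability, $\sum_c\sum_{g\in c}w_g^2S_c^2=o_P(1)$, and (7) is $o_P(1)$.

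The part of $Q$ with $X_g^2\le\eta$ has variance at most $2\eta$, and the remainder has vanishing mean. So $Q\to1$, and then $\hat V^{CR}\to1$, in probability.

The hypothesis implies $\max_g|EX_g|\to0$, so the centered variables $f_g$ also satisfy Lindeberg's condition. Thus $S\rightsquigarrow\mathcal N(0,\rho_0^2)$, by Theorem 2 if $\rho_0>0$ and by Chebyshev's inequality if $\rho_0=0$. The coverage statement follows by passing to subsequences.

*Part (b).* We may assume $\epsilon\le1/6$. Here (14) reduces to
$$\hat V^{CR}=Q+\sum_c\frac{\sum_{g\in c}X_g^2-S_c^2}{G_c-1}.$$
So $E|\hat V^{CR}-Q|\le6\epsilon^2$, while $\operatorname{Var}Q\le2\epsilon^2$. Outside an event of probability at most $8\epsilon$, we have $|\hat V^{CR}-Q|\le\epsilon$ and $(Q-1)^2\le\epsilon$. Since $|\sqrt y-(1+y)/2|\le(y-1)^2/2$, these bounds imply
$$\hat V^{CR}\ge1/4,\qquad\Big|\sqrt{\hat V^{CR}}-(1+Q)/2\Big|\le3\epsilon .$$
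Up to an error of $8\epsilon$, the probability in the theorem therefore lies between the two values $P\{S_x\le x(1\pm3\epsilon)\}$, where $S_x=S-x(Q-1)/2$.

Suppose first that $|x|\le\rho/(2\epsilon)$. Then $S_x$ is a sum of centered $\{g\}$-local terms, bounded by $3\epsilon$, whose variances sum to at most $9/4$. Its standard deviation is within $|x|\epsilon\le\rho/2$ of $\rho$. By Theorem 2, each of the two probabilities is within $C\epsilon/\rho^3$ of $\Phi(\lambda x/\rho)$, for some $\lambda\ge1/3$ with $|\lambda-1|\le C\epsilon(1+|x|/\rho)$. The mean value theorem gives $|\Phi(\lambda x/\rho)-\Phi(x/\rho)|\le C\epsilon$. For larger $|x|$, use monotonicity in $x$ and $1-\Phi(1/(2\epsilon))\le C\epsilon$.

The coverage bound follows when $\rho>z\sqrt\alpha/2$. For smaller $\rho$, the interval fails with probability at most $8\epsilon+P(|S|>z/2)\le8\epsilon+\alpha$.

*Part (c).* Since no unit is left out, $\mathcal E_i\cap K=\emptyset$ holds exactly when every contact of $i$ belongs to a group outside $K$. Hence $S^{-K}=\sum_ie_i\mathbf 1\{\mathcal E_i\cap K=\emptyset\}$ is a deletion family, and $D_JS=\sum_{i:J\subseteq\mathcal E_i}e_i$. Lemma 2(i) gives $\sigma^2\le3E\tilde V$, where
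$$\tilde V=\sum_{J\in\mathcal J}(D_JS)^2=\sum_{i,j}e_ie_j\,\#\{J\in\mathcal J:J\subseteq\mathcal E_i\cap\mathcal E_j\}.$$
Form a deletion family for $\tilde V$ by dropping the term $(i,j)$ whenever $K$ meets $\mathcal E_i\cup\mathcal E_j$. Each group is involved in $O(\bar M^2)$ nonzero terms. Each term involves at most $2k$ groups and has size $O((G\bar M)^{-2})$. The influence is therefore $O(G^{-2})$, and Lemma 2(i) gives $\operatorname{Var}\tilde V=O(G^{-3})$.

The same lemma gives $\hat\mu_c-\mu_c=o_P(1)$. Replacing $e_i$ by $\hat e_i$ in the $O(G\bar M^2)$ terms with $\mathcal E_i\cap\mathcal E_j\ne\emptyset$ thus changes $\tilde V$ by $o_P(1/G)$. Hence $3\hat V^{net}\ge\sigma^2(1-o_P(1))$, and Theorem 1 completes the proof. ∎

*Proof of Corollary 1.* In both designs, $X_g$ and $w_g$ are $O(1/G)$. The groups in a cell are identically distributed, so $EX_g=0$ and $V=s^2$. Also, $p\le1/\min_cG_c\to0$, and $r\to0$ if $N/n\to0$.

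For uniformly formed groups, $\operatorname{Var}\hat\tau=\sigma^2$. For fixed groups, $R_c$ is bounded away from zero, and $S_c$ and $R_c-1$ have fourth moments $O(G^{-2})$ by the inequality of Hoeffding (1963) for sampling without replacement. So (7) has $L^2$ norm $O(1/G)$, and $\operatorname{Var}\hat\tau/\sigma^2\to1$. Theorems 2, 3 and 4(a) now give the result. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. *Ann. Appl. Stat.* 11, 1912–1947.

Basse, G., Ding, P., Feller, A. and Toulis, P. (2024). Randomization tests for peer effects in group formation experiments. *Econometrica* 92, 567–590.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66, 379–386.

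Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 1–40.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

Chen, L. H. Y. and Röllin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

Dodos, P. and Tyros, K. (2022). Anticoncentration and Berry–Esseen bounds for random tensors. arXiv:2205.00708.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.* 23, P1.23.

Fu, J., Samii, C. and Wang, Y. (2026). Inference for group interaction experiments. arXiv:2607.02385.

Garsia, A. M. (1973). *Martingale Inequalities*. Benjamin.

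Götze, F. (1991). On the rate of convergence in the multivariate CLT. *Ann. Probab.* 19, 724–739.

Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41, 2161–2165.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Iacovone, L., Maloney, W. and McKenzie, D. (2022). Improving management with individual and group-based consulting. *Rev. Econ. Stud.* 89, 346–371.

Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. *Stat. Med.* 27, 4857–4873.

Li, X., Ding, P., Lin, Q., Yang, D. and Liu, J. S. (2019). Randomization inference for peer effects. *J. Amer. Statist. Assoc.* 114, 1651–1664.

Loh, W.-L. (1996). On Latin hypercube sampling. *Ann. Statist.* 24, 2058–2080.

Mendelberg, T., Karpowitz, C. F. and Goedert, N. (2014). Does descriptive representation facilitate women's distinctive voice? *Amer. J. Polit. Sci.* 58, 291–306.

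Mirakhmedov, S. M., Jammalamadaka, S. R. and Mohamed, I. B. (2014). On Edgeworth expansions in generalized urn models. *J. Theoret. Probab.* 27, 725–753.

Munro, E., Kuang, X. and Wager, S. (2025). Treatment effects in market equilibrium. *Amer. Econ. Rev.* 115.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1884–1910.

Park, B. and Wager, S. (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Tian, P., Yang, F. and Ding, P. (2025). Stratified permutational Berry–Esseen bounds and their applications to statistics. arXiv:2503.13986.
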